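# How Many Change Points Must Be Missed in Dynamic Multilayer Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study change point localization in dynamic multilayer random dot product graphs when changes may be both frequent and weak. There are $n$ nodes, $L$ layers and $T$ time points, and the $d$-dimensional latent positions are fixed over time. Jumps have Frobenius norm at least $\kappa$ and are at least $\Delta$ apart. For fixed $d$, $\Delta\to\infty$ and $L\log(nT)\ll\kappa^2\Delta\ll n\ll\kappa^2T$, we prove that the minimax number of missed or spurious change points is
$$(d-1+o(1))\,\frac{n}{\kappa^2\Delta}.$$
This count does not grow with the time horizon. The lower bound is an explicit construction. The matching estimator takes exponential time and uses $d$, $\kappa$ and $\Delta$, but needs no eigenvalue or incoherence condition. We also give finite-sample bounds for growing $d$ and a weaker guarantee in polynomial time, both under a signal-to-noise condition free of $n$.

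## 1 Introduction

A multilayer network records several kinds of relation on one set of nodes. The multilayer random dot product graph (Jones and Rubin-Delanchy, 2020) gives each node a latent position in $\mathbb R^d$ and each layer a weight matrix. In the dynamic version studied by Wang et al. (2025), the positions stay fixed while the weights jump at unknown times.

Wang et al. (2025) localize every change point provided that
$$\kappa^2\Delta\ge C\log^2(T)\,\big(n\sqrt L+nd+d^2m_{\max}+Lm_{\max}\big),\tag{1}$$
where $m_{\max}$ bounds the dimension spanned by the weight matrices at any one time. They also assume singular value conditions and $\Delta=\Theta(T)$, and they leave frequent changes as an open direction.

Without singular value conditions, some dependence on $n$ in (1) is unavoidable. Even one change in one layer cannot always be localized when $\kappa^2\Delta\le cn$ (Wang, Yu and Rinaldo, 2021). For high-dimensional means, Pilliat et al. (2023) detect every change that clears an individual threshold. Such guarantees give nothing when all changes are below that threshold.

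Fixed latent positions, however, put all jumps in one $d$-dimensional node subspace, so weak changes can reveal one another. In this paper we delete $n$ from (1) and determine how many change points are lost.

### 1.1 List of contributions

First, suppose that $\Delta\ge40$ and $\kappa^2\Delta\ge C(d^2m+Lm+\log T)$, where $m$ bounds the layer rank of the jumps. With high probability, an exhaustive search then misses at most $Cnd/(\kappa^2\Delta)$ change points and reports no spurious ones. It locates the rest to within $C(1+\kappa^{-2}\log T)$. For a polynomial-time variant, the bound on missed points is larger by a factor $\sqrt{LT/\Delta}$ (Theorem 2).

Second, when $\kappa^2\Delta\ll n$ and $\kappa^2T\gg nd$, we construct models on which every estimator makes nearly $(d-1)n/(\kappa^2\Delta)$ errors (Theorem 3).

Lastly, we show that this construction is optimal, including its constant, for fixed $d$ in the regime stated in the abstract (Theorem 4). This is the main result. We know of no earlier determination of the minimax number of missed change points in a network model.

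Several of our tools come from the study of spiked matrices and community detection.

- The second moment calculation in Theorem 3 is the spiked Wigner calculation of Perry et al. (2018).
- Self-avoiding walks reach the Kesten–Stigum threshold in Massoulié (2014) and Hopkins and Steurer (2017). For multilayer block models, see Chatterjee et al. (2022) and Gong et al. (2026).
- Starting from a few revealed labels is studied by Kanade et al. (2016).

Barbier and Reeves (2020) and Yang et al. (2026) obtain sharp limits for multi-view Gaussian models with random signals. Here the latent positions are arbitrary, the noise is heteroskedastic, and both the weights and the informative times are unknown.

### 1.2 Notation and organization

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Rows of a matrix are treated as column vectors. A tensor $B\in\mathbb R^{n\times n\times L}$ has slices $B_l$, and its *layer rank* is the dimension of their span. For an orthogonal projector $\Pi$, the tensor $\Pi B\Pi$ has slices $\Pi B_l\Pi$. Constants $c,C$ are absolute unless stated otherwise.

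Section 2 gives the model, the algorithm and its finite-sample guarantees. Section 3 gives the lower bound and the exact constant, and Section 4 concludes. Proofs are in the Appendix.

## 2 Change point localization

### 2.1 Problem formulation

**Model 1.** We observe one sequence $A(1),\dots,A(T)\in\{0,1\}^{n\times n\times L}$ with symmetric slices. The entries $A(t)_{ijl}$ with $i\le j$ are mutually independent, and
$$P(t)_l:=\mathbb EA(t)_l=XW_{(l)}(t)X^\top$$
for some $X\in\mathbb R^{n\times d}$ with $d\le n$. The change points $\eta_1<\dots<\eta_K$ are the times $t$ with $P(t+1)\ne P(t)$. Set $\eta_0=0$ and $\eta_{K+1}=T$.

(i) The spacings satisfy $\eta_k-\eta_{k-1}\ge\Delta$ for $k\in[K+1]$, where $\Delta$ is an integer.

(ii) Each jump $J_k=P(\eta_k+1)-P(\eta_k)$ has size $\kappa_k=\|J_k\|_{\rm F}\ge\kappa$ and layer rank at most $m$.

Let $\mathcal P$ be the class of these models, with $K\ge0$ unrestricted. We may assume $1\le m\le\min(L,d^2)$. In the setting of (1), each jump has layer rank at most $2m_{\max}$.

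We do not impose Assumption 1 of Wang et al. (2025). Its parts (i) and (ii), applied to the window $(\eta_k-1,\eta_k+1]$, force $\kappa_k\ge\sqrt2\,C_{\rm gap}^3n$. This excludes the weak jumps studied here.

**Definition 1 (Error count).** For an estimated set $\widehat{\mathcal C}\subset[T]$, the number of missed plus spurious points is
$$\operatorname{Err}(\widehat{\mathcal C})=K+|\widehat{\mathcal C}|-2\,\#\{k:\operatorname{dist}(\eta_k,\widehat{\mathcal C})\le\Delta/4\}.$$
The minimax error count $N^*$ is the least integer $N$ for which some estimator satisfies $\sup_{\mathcal P}\mathbb P\{\operatorname{Err}(\widehat{\mathcal C})>N\}\le1/4$.

**Definition 2 (Accuracy).** The set $\widehat{\mathcal C}$ is *$(N,\rho)$-accurate* if $|\widehat{\mathcal C}|\ge K-N$ and its elements lie within $\min(\rho,\Delta/4)$ of distinct change points.

Such a set has no spurious points and satisfies $\operatorname{Err}(\widehat{\mathcal C})\le N$.

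### 2.2 Change point localization algorithm

Fix an integer $q\ge3$. For $s\in[q]$, *sample $s$* consists of the observations at times congruent to $s$ modulo $q$.

**Definition 3 (Projected contrasts).** For an integer $g\ge1$ and $qg\le t\le T-qg$, let
$$Y^{(s)}_g(t)=\frac1g\Big(\sum_{t<u\le t+qg,\ u\equiv s}A(u)-\sum_{t-qg<u\le t,\ u\equiv s}A(u)\Big).$$
For a projector $\Pi$, define the seminorm
$$\|Y\|_\Pi=\max\{\langle Y,B\rangle:\ B=\Pi B\Pi,\ \|B\|_{\rm F}\le1,\ B\text{ has layer rank at most }m\}.$$

**Algorithm 1.** The inputs are $q$, $\Delta$, $m$, a level $b>0$ and a finite list $\mathcal F$ of projectors. Set
$$h=\lfloor\Delta/(4q)\rfloor,\qquad w=qh,\qquad g=\lceil100\,b^{-2}\log T\rceil.$$
Call a set of times *separated* if its elements are at least $2w$ apart.

- **Stage I (selection).** Let $\nu(\Pi)$ be the largest size of a separated subset of $\{t:\|Y_h^{(1)}(t)\|_\Pi\ge0.9b\}$. Choose $\widehat\Pi\in\mathcal F$ maximizing $\nu$.
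- **Stage II (validation and refinement).** Take a largest separated subset of $\{t:\|Y_h^{(2)}(t)\|_{\widehat\Pi}\ge0.7b\}$. For each $t$ in it, let $B_t$ attain this seminorm, and output a maximizer of $\langle Y_g^{(3)}(u),B_t\rangle$ over $|u-t|<w$.

The seminorm is computed by a singular value decomposition, and a largest separated subset by a greedy scan. The cost per member of $\mathcal F$ is therefore polynomial.

### 2.3 Theoretical guarantees

The first result says that the size of the list is paid for only once, however many change points there are.

**Proposition 1.** *Let $\beta\in(0,1]$ and $b=\beta\kappa$. Suppose that $\mathcal F$ is independent of samples 1, 2 and 3, that its members have rank at most $r$, and that $\log|\mathcal F|\le H$. Put*
$$N_{\mathcal F}=\min_{\Pi\in\mathcal F}\#\{k:\|\Pi J_k\Pi\|_{\rm F}<b\}.$$
*There is $C=C(q,\beta)$ such that, if $\Delta\ge4q$ and $\kappa^2\Delta\ge C(r^2m+Lm+\log T)$, then with probability at least $1-2/T$ the output of Algorithm 1 is*
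$$\Big(N_{\mathcal F}+\frac{CH}{\kappa^2\Delta},\ C\big(1+\kappa^{-2}\log T\big)\Big)\text{-accurate}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $\Delta\ge40$ and*
$$\kappa^2\Delta\ge C(d^2m+Lm+\log T).\tag{2}$$
*Let $\rho=C(1+\kappa^{-2}\log T)$.*

*(i) Some estimator is $\big(Cnd/(\kappa^2\Delta),\rho\big)$-accurate with probability at least $1-2/T$ under every model in $\mathcal P$.*

*(ii) Some polynomial-time estimator is $\big(C\sqrt{LT/\Delta}\;nd/(\kappa^2\Delta),\rho\big)$-accurate with probability at least $1-2/T-4e^{-n}$ under every model in $\mathcal P$.*

If in addition $\kappa^2\Delta>Cnd$, part (i) finds every change point. Compared with Theorem 1 of Wang et al. (2025), this removes the term $n\sqrt L$, the factor $\log^2T$, the singular value conditions and the restriction $\Delta=\Theta(T)$. In exchange, the search is exponential, and the error bound uses $\kappa$ in place of $\kappa_k$. Its additive constant comes from splitting one sequence instead of observing four.

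## 3 The minimax number of missed change points

**Theorem 3.** *Let $d\ge2$ and $\epsilon\in(0,1)$, and suppose that*
$$N_0=\Big\lfloor\frac{(1-\epsilon)n}{\kappa^2\Delta}\Big\rfloor-5\ge2,\qquad M=\Big\lfloor\frac{\kappa^2T}{nd}\Big\rfloor\ge1.$$
*Then*
$$N^*\ge\big(1-3\epsilon^{-1/4}M^{-1/2}\big)(d-1)N_0.$$
*Moreover, some mixture of models in $\mathcal P$, each with $(d-1)N_0$ change points, has $\chi^2$-divergence at most $(1+2\epsilon^{-1/2}/M)^{d-1}-1$ from a model with none.*

Thus $N^*=\Theta(nd/(\kappa^2\Delta))$ uniformly in $d\ge2$, whenever the conditions of Theorem 2 hold, $\kappa^2\Delta\le cn$ and $\kappa^2T\ge Cnd$. For fixed $d$, the constant in Theorem 3 is exact.

**Theorem 4.** *Fix $d\ge1$, and consider parameters with*
$$\Delta\to\infty,\qquad L\log(nT)=o(\kappa^2\Delta),\qquad\kappa^2\Delta=o(n).$$
*For every $\epsilon\in(0,1)$ there are a constant $C=C(d,\epsilon)$ and an estimator that is*
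$$\Big(\frac{(d-1+\epsilon)n}{\kappa^2\Delta},\ C\big(1+\kappa^{-2}\log T\big)\Big)\text{-accurate}$$
*with probability tending to one, uniformly over $\mathcal P$. If also $\kappa^2T/n\to\infty$, then*
$$N^*=(d-1+o(1))\,\frac n{\kappa^2\Delta}.$$

The formula can be read as follows. Each change contributes at least $\kappa^2\Delta/4$ of squared CUSUM signal, on disjoint windows. At the largest Bernoulli variance, one latent direction can carry a total of $n/4$ without being noticed. One of the $d$ directions is used up in making the edges that noisy, because this requires a latent space correlated with the all-ones vector.

Under all the conditions of Theorem 4, with $d\ge2$, we also obtain a sharp threshold for testing $K=0$ against $K\ge K_0\ge1$. If $K_0\ge(1+\epsilon)N^*$, the test that rejects on a nonempty output is consistent. If $K_0\le(1-\epsilon)N^*$, the $\chi^2$ bound in Theorem 3 shows that no test asymptotically beats guessing.

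## 4 Conclusion

With fixed latent positions, the number of nodes need not enter the signal-to-noise condition. It instead limits how many change points can stay hidden, and in the regime of Theorem 4 that number is asymptotically $(d-1)n/(\kappa^2\Delta)$.

Several questions remain. First, we do not know the exact constant for growing $d$, or when $\kappa^2\Delta$ is comparable to $L+\log T$. Second, we have not shown that the factor $\sqrt{LT/\Delta}$ in Theorem 2(ii) is necessary; Lei et al. (2024) give evidence for a related gap in multilayer block models. Lastly, our estimators take $\kappa$, $\Delta$ and the ranks as inputs, and we have not studied adaptation or numerical performance.

# Appendix

Throughout, $U\in\mathbb R^{n\times d}$ has orthonormal columns whose span contains the columns of $X$. We write $Z_g^{(s)}=Y_g^{(s)}-\mathbb EY_g^{(s)}$ and use three facts.

**(F1)** Suppose $2qg\le\Delta$. If $|t-\eta_k|<qg$, then $\mathbb EY_g^{(s)}(t)=\theta J_k$ with $\theta\in[0,1]$, and $\theta=1$ at $t=\eta_k$. If there is no such $k\in[K]$, the mean is zero.

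**(F2)** By Hoeffding's lemma, $\langle Z_g^{(s)}(t),B\rangle$ is sub-Gaussian with variance proxy $\|B\|_{\rm F}^2/g$.

**(F3)** Let $Z$ be a random $a\times a'$ matrix such that $x^\top Zy$ is centered and sub-Gaussian with proxy $\tau^2$ for all unit $x,y$. Then $\|Z\|\le C\tau\sqrt{a+a'}$ with probability at least $1-e^{-a-a'}$. This is the net argument of Vershynin (2018, Section 4.4).

## A Proof of Proposition 1

Condition on $\mathcal F$. Note that $h\ge\Delta/(8q)$, $w\le\Delta/4$ and $\|J_k\|_\Pi=\|\Pi J_k\Pi\|_{\rm F}$.

**Step 1. Noise in one window.** The tensors in the definition of $\|\cdot\|_\Pi$ correspond to matrices of rank at most $m$, with $L$ rows and at most $r^2$ columns. Those of unit norm have a $1/4$-net of size at most $36^{(L+r^2+1)m}$ (Candès and Plan, 2011, Lemma 3.1).

The difference of two such matrices splits into two orthogonal matrices of rank at most $m$. Hence the seminorm is at most twice the maximum over the net. By (F2) and the signal condition, for each $\Pi$, $s$ and $t$,
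$$\mathbb P\{\|Z_h^{(s)}(t)\|_\Pi>b/10\}\le\pi:=e^{-hb^2/1600}\le T^{-3}.$$
Call $t$ *noisy* for $\Pi$ in sample $s$ when this event occurs.

**Step 2. Selection.** Let $\Pi^*$ attain $N_{\mathcal F}$. With probability at least $1-T^{-2}$, no time is noisy for $\Pi^*$ in sample 1. The change points are separated, so $\nu(\widehat\Pi)\ge\nu(\Pi^*)\ge K-N_{\mathcal F}$.

Separated times use disjoint observations. Let $j=\lfloor3H/\log(1/\pi)\rfloor+1$. The probability that some $\Pi\in\mathcal F$ has $j$ separated noisy times in sample 1 is at most
$$e^H(T\pi)^j\le e^H\pi^{2j/3}\le\pi^{j/3}\le1/T.$$
Outside these events, at least $K'=K-N_{\mathcal F}-(j-1)$ separated times satisfy $\|\mathbb EY_h^{(1)}(t)\|_{\widehat\Pi}\ge0.8b$. Two separated times cannot both be at distance less than $w$ from one change point. By (F1), at least $K'$ indices $k$ therefore have $\|J_k\|_{\widehat\Pi}\ge0.8b$. Also $j-1\le CH/(\kappa^2\Delta)$.

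**Step 3. Validation.** Sample 2 is independent of $\widehat\Pi$. With probability at least $1-T^{-2}$, no time is noisy for $\widehat\Pi$ in that sample. The separated set in Stage II then has at least $K'$ members. Each member $t$ is at distance less than $w$ from its own change point $\eta_k$, and $\langle J_k,B_t\rangle\ge0.6b$ by (F1).

**Step 4. Refinement.** The signal condition gives $g\le h$. Condition on samples 1 and 2. By (F2), with probability at least $1-2T^{-2}$ we have $|\langle Z_g^{(3)}(u),B_t\rangle|<0.3b$ for all $u$ and $t$.

The windows with $|u-t|<w$ meet no change point other than $\eta_k$. The objective therefore exceeds $0.3b$ at $u=\eta_k$, and is below $0.3b$ when $|u-\eta_k|\ge qg$. The error is less than $qg\le\min\{\Delta/4,\ C(1+\kappa^{-2}\log T)\}$. The failure probabilities sum to at most $2/T$. ∎

## B Proof of Theorem 2

We apply Proposition 1 with $q=5$, $\beta=1/2$ and $r=d$.

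**Part (i).** By a volume argument, the $n\times d$ matrices with orthonormal columns have a $1/8$-net in operator norm of size at most $17^{nd}$. Let $\mathcal F$ consist of the corresponding projectors. One of them has $\|\Pi-UU^\top\|\le1/4$, and so $\|\Pi J_k\Pi-J_k\|_{\rm F}\le\kappa_k/2$ for all $k$. Thus $N_{\mathcal F}=0$ and $H=nd\log17$.

**Part (ii).** For $s\in\{4,5\}$, place the slices of $Y_h^{(s)}(t)$, $t\in w\mathbb Z\cap[w,T-w]$, side by side. This gives an $n\times D$ matrix $M_s+Z_s$ with mean $M_s$, where $n\le D\le nLT/w$.

Each change point enters two consecutive contrasts, with coefficients $\theta_s$ and $1-\theta_s$. Here $|\theta_4-\theta_5|\le1/h\le1/2$, so
$$\theta_4\theta_5+(1-\theta_4)(1-\theta_5)\ge\tfrac12-\tfrac12(\theta_4-\theta_5)^2\ge\tfrac38.$$
Put $\Sigma=\sum_{k,l}J_{k,l}^2$, which has rank at most $d$. Then $M_sM_s^\top\preceq\Sigma$ and $\frac38\Sigma\preceq M_4M_5^\top\preceq\Sigma$.

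Each observation enters at most two contrasts, so unit linear forms of $Z_s$ have proxy at most $2/h$. Apply (F3) four times: to $Z_4$, to $Z_5Z_4^\top$ given $Z_4$, and to each $Z_s$ restricted to the row space of the other mean. With probability at least $1-4e^{-n}$, all unit $v$ satisfy
$$|v^\top Z_4Z_5^\top v|\le C\sqrt{nD}/h,\qquad |v^\top M_4Z_5^\top v|+|v^\top Z_4M_5^\top v|\le C\sqrt{v^\top\Sigma v\cdot n/h}.$$
The symmetric part $\widehat\Sigma$ of $(M_4+Z_4)(M_5+Z_5)^\top$ therefore obeys
$$\tfrac14\Sigma-\zeta I\preceq\widehat\Sigma\preceq2\Sigma+\zeta I,\qquad\zeta=C\sqrt{nD}/h.$$

Let $\mathcal F=\{\Pi\}$, where $\Pi$ projects onto the eigenvectors of the $d$ largest eigenvalues of $\widehat\Sigma$. The remaining eigenvalues are at most $\zeta$, so $v^\top\Sigma v\le8\zeta$ for unit $v\in\ker\Pi$. It follows that $\sum_k\|(I-\Pi)J_k\|_{\rm F}^2\le8d\zeta$.

If $\|(I-\Pi)J_k\|_{\rm F}\le\kappa/4$, then $\|\Pi J_k\Pi\|_{\rm F}\ge\kappa/2$. Hence $N_{\mathcal F}\le128\,d\zeta/\kappa^2$ and $H=0$, which gives the claim. ∎

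## C Proof of Theorem 3

**Step 1. Construction.** Lay out $d-1$ groups of $M$ disjoint time slots. Each slot consists of $N_0+1$ segments of length $\Delta$. The slots fit in $[T]$ because $(N_0+1)\Delta\le n/\kappa^2$.

Set $a_0=a_{N_0}=0$, $a_j=(-1)^j$ for $j\in\{1,N_0-1\}$, and $a_j=(-1)^j/2$ for $1<j<N_0-1$. Then $|a_j-a_{j-1}|\ge1$ and $\sum_ja_j^2\le(N_0+5)/4$.

Independently for each group, choose a uniform *active* slot and a uniform $\sigma\in\{\pm1\}^n$. On segment $j\in\{0,\dots,N_0\}$ of that slot, let
$$P(t)_1=\tfrac12\mathbf 1\mathbf 1^\top+a_j\frac\kappa n\,\sigma\sigma^\top.$$
All other edge probabilities are $1/2$. Since $N_0\ge2$ implies $\kappa^2\le n/7$, these are valid probabilities. Take the columns of $X$ to be $\mathbf 1$ and the $d-1$ sign vectors. Each resulting model lies in $\mathcal P$ and has $(d-1)N_0$ change points.

**Step 2. Second moment.** Fix a group and its active slot. Let $\mathcal L$ be the likelihood ratio of the data in that slot, averaged over $\sigma$, against independent Bernoulli$(1/2)$ entries. Put $\lambda=4\kappa^2\Delta\sum_ja_j^2/n\le1-\epsilon$.

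For a single entry with biases $\delta$ and $\delta'$, the product of the two likelihood ratios has null mean $1+4\delta\delta'\le e^{4\delta\delta'}$. With $\sigma'$ an independent copy of $\sigma$, this gives
$$\mathbb E_0\mathcal L^2\le\mathbb E\exp\Big\{\frac{\lambda(\langle\sigma,\sigma'\rangle^2+n)}{2n}\Big\}\le\frac{e^{1/2}}{\sqrt{1-\lambda}}\le2\epsilon^{-1/2}.$$
The middle step uses $e^{x^2/2}=\mathbb Ee^{xG}$ for a standard normal $G$, and $\cosh x\le e^{x^2/2}$.

Under the null, different slots have independent likelihood ratios of mean one. Averaging over slots and multiplying over groups proves the $\chi^2$ bound.

**Step 3. Counting errors.** Fix an estimator and a group. Let $c_j$ be the number of estimated points in slot $j$, and let $j^*$ be the active slot. At most $\min(N_0,c_{j^*})$ of the group's change points are found. The group's contribution to $\operatorname{Err}$ is therefore nonnegative, and it is at least $N_0$ unless $c_{j^*}>\frac12\sum_jc_j$.

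If this group's signal is removed, $j^*$ is independent of the data. At most one slot holds a strict majority, so the exceptional event then has probability at most $1/M$. By Cauchy–Schwarz and Step 2, its probability with the signal present is at most $\pi=(2\epsilon^{-1/2}/M)^{1/2}$.

By Markov's inequality, with probability at least $1/2$ there are at most $2\pi(d-1)$ exceptional groups. In that case $\operatorname{Err}\ge(1-2\pi)(d-1)N_0$. Some model in the mixture has at least this many errors with probability at least $1/2$. ∎

## D Proof of Theorem 4

### D.1 Main argument

The lower bound follows from Theorem 3 by letting $\epsilon\downarrow0$, and it is trivial for $d=1$. For the upper bound, set
$$N=\Big\lceil\frac{(d-1+\epsilon/2)n}{\kappa^2\Delta}\Big\rceil,\qquad\omega=\frac1{d-1+\epsilon/4},\qquad h'=\Big\lfloor\frac\Delta{2q}\Big\rfloor,\qquad h_0=(q-4)h'.$$
Since $\Delta\to\infty$, we can fix $q=q(d,\epsilon)\ge5$ so that eventually
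$$\frac1{2h_0\kappa^2N}\le\frac\omega n.\tag{3}$$
Write $\Psi_{k,l}=J_{k,l}/\kappa_k=UG_{k,l}U^\top$. The matrices $G_{k,l}$ are symmetric, and $\sum_l\|G_{k,l}\|_{\rm F}^2=1$.

The constants $c_i,C_i$ below depend only on $(d,\epsilon)$. In particular, they do not depend on the parameter $\delta$ in the next lemma. All $o(1)$ terms are uniform over $\mathcal P$ and $S$.

**Lemma 5.** *There is $c_2\in(0,1]$ with the following property. For every $\delta>0$, one can compute from samples $4,\dots,q$ a list $\mathcal F_0$ of projectors of rank at most two, with $\log|\mathcal F_0|\le2\delta n$ eventually. For each fixed $S\subset[K]$ of size $N$, with probability $1-o(1)$, some $\Pi\in\mathcal F_0$ satisfies*
$$\frac1N\sum_{k\in S}\|\Pi\Psi_k\Pi\|_{\rm F}^2\ge c_2.$$

We have $\|\Pi\Psi_k\Pi\|_{\rm F}^2=f_k(U^\top\Pi U)$, where
$$f_k(R)=\sum_l\operatorname{tr}(RG_{k,l}RG_{k,l}).$$
This is a quadratic form with $d^4$ coefficients in $[-1,1]$, and the entries of $U^\top\Pi U$ also lie in $[-1,1]$. Rounding the coefficients thus partitions $[K]$ into at most $C_4$ deterministic classes, within each of which $f_k(U^\top\Pi U)$ varies by at most $c_2/2$ for every $\Pi$.

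For each union of classes with at least $N$ elements, fix a subset $S$ of size $N$. There are at most $2^{C_4}$ such sets. With probability $1-o(1)$, the conclusion of Lemma 5 holds for all of them.

Call a class *seen* if some $\Pi\in\mathcal F_0$ has $\|\Pi\Psi_k\Pi\|_{\rm F}^2\ge c_2/2$ for all its members. The unseen classes contain fewer than $N$ indices in total. Otherwise the set $S$ chosen for their union would contain a $k$ with $\|\Pi\Psi_k\Pi\|_{\rm F}^2\ge c_2$ for some $\Pi\in\mathcal F_0$, and the class of $k$ would be seen.

Let $\mathcal F$ consist of the projectors onto sums of $C_4$ ranges from $\mathcal F_0$. Enlarging a range cannot decrease $\|\Pi J_k\Pi\|_{\rm F}$. Proposition 1 therefore applies eventually, with
$$\beta=\sqrt{c_2/2},\qquad r=2C_4,\qquad H=2C_4\delta n,\qquad N_{\mathcal F}\le N-1.$$
Its constant $C$ does not depend on $\delta$. Choosing $\delta=\epsilon/(4CC_4)$ completes the proof. ∎

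### D.2 Additional results

Fix $S$ and write $\operatorname{Av}=N^{-1}\sum_{k\in S}\sum_l$. Define
$$\mathcal T(R)=\operatorname{Av}G_{k,l}RG_{k,l},\qquad\Omega=\operatorname{Av}\Psi_{k,l}^2=U\mathcal T(I)U^\top.$$
The map $\mathcal T$ is self-adjoint on $\mathbb R^{d\times d}$ and preserves positive semidefiniteness. Since $\langle I,\mathcal T(I)\rangle=\operatorname{tr}\Omega=1$, its operator norm $\lambda$ is at least $1/d$. Eventually $L\le n$ and $\kappa^{-1}\le\sqrt T$. Also $NL\log(nT)=o(n)$.

**Lemma 6.** *There is $c_1>0$ with the following property. For every $\delta>0$, one can compute from samples $5,\dots,q$ a list $\mathcal V$ of unit vectors, with $\log|\mathcal V|\le\delta n$ eventually. For each fixed $S$, with probability $1-o(1)$, some $v\in\mathcal V$ has $v^\top\Omega v\ge c_1$.*

*Proof.* Put
$$\gamma=(16d^2\omega)^{-2},\qquad\vartheta=\frac{1+\omega(d-1)}2\in[1/2,1).$$
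We take $c_0>0$ small in terms of $(d,\epsilon)$. We then take a constant $\Lambda$ large in terms of $(d,\epsilon,\delta)$, and an integer $p$ with $2d^{3/2}\Lambda\vartheta^p\le1$.

**Step 1. The list.** Include $\mathbf 1/\sqrt n$. For each set of at most $nd/\Lambda$ nodes, include a $c_0/(4d)$-net of the unit vectors supported on it.

Next let $\bar Y=(q-4)^{-1}\sum_{s=5}^qY^{(s)}_{h'}$, and range over all choices of:

- times $t_1,\dots,t_N$ at which $\bar Y$ is defined;
- $d\times d$ matrices $\Theta_{a,l}$ with entries in $[-1,1]\cap(nT)^{-2p-1}\mathbb Z$;
- a set $\mathcal I\subset[n]$ omitting at most $nd/\Lambda$ nodes;
- a seed $\xi\in\{0,\pm2d\Lambda/\sqrt n\}^{n\times d}$ with at most $n/\Lambda$ nonzero entries.

For each choice define
$$\mathcal Y_{ij}=\frac1{N\kappa}\sum_{a,l}\bar Y(t_a)_{ijl}\,\Theta_{a,l},\qquad F_i=\sum_{i=i_0,i_1,\dots,i_p}\mathcal Y_{i_0i_1}\cdots\mathcal Y_{i_{p-1}i_p}\,\xi_{i_p}.$$
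The last sum is over *paths*, meaning sequences of distinct nodes of $\mathcal I$. Include the normalized nonzero columns of $F\in\mathbb R^{n\times d}$.

The list has logarithmic size at most $C(d,\epsilon)\,n\log(\Lambda)/\Lambda+o(n)$. This is at most $\delta n$ for large $\Lambda$.

**Step 2. A delocalized eigenvector.** Take $\mathcal I=\{i:\|U_i\|^2\le\Lambda/n\}$, which omits at most $nd/\Lambda$ nodes.

If $\sum_{i\notin\mathcal I}\Omega_{ii}\ge c_0$, the corresponding principal submatrix has an eigenvalue at least $c_0/d$. A listed sparse vector then has $v^\top\Omega v\ge c_0/(2d)$. We are also done if $\mathbf 1^\top\Omega\mathbf 1/n\ge c_0$. So assume
$$\sum_{i\notin\mathcal I}\Omega_{ii}<c_0,\qquad\mathbf 1^\top\Omega\mathbf 1/n<c_0.\tag{4}$$

The operator $\mathcal A(\phi)=\operatorname{Av}\Psi_{k,l}\phi G_{k,l}=U\mathcal T(U^\top\phi)$ on $\mathbb R^{n\times d}$ is self-adjoint with norm $\lambda$. It acts on rows through the blocks $\mathcal A_{ij}=\operatorname{Av}(\Psi_{k,l})_{ij}G_{k,l}$. Let $D$ be the coordinate projector onto $\mathcal I$. By Cauchy–Schwarz and (4),
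$$\|\mathcal A-D\mathcal AD\|\le2\operatorname{Av}\|(I-D)\Psi_{k,l}\|_{\rm F}\|G_{k,l}\|_{\rm F}\le2\sqrt{c_0}.$$
Thus $D\mathcal AD$ has an eigenvector $\phi$, supported on $\mathcal I$ and with $\|\phi\|_{\rm F}=1$, whose eigenvalue $\mu$ satisfies
$$|\mu|\ge\lambda-2\sqrt{c_0}\ge1/(2d).$$
For $i,j\in\mathcal I$ we have $\|\mathcal A_{ij}\|\le\Lambda/n$. The eigenvalue equation then gives $\|\phi_i\|\le2d\Lambda/\sqrt n$. Since $\mu=\operatorname{Av}\langle\Psi_{k,l}\phi,\phi G_{k,l}\rangle$, Cauchy–Schwarz also gives
$$\operatorname{tr}(\phi^\top\Omega\phi)\ge\mu^2.\tag{5}$$

For the analysis only, draw a seed with independent entries, independently of the data. Let $\xi_{ia}=\operatorname{sign}(\phi_{ia})\,2d\Lambda/\sqrt n$ with probability $\sqrt n|\phi_{ia}|/(2d\Lambda)$, and $\xi_{ia}=0$ otherwise. Then
$$\mathbb E\xi=\phi,\qquad\mathbb E\|\xi\|_{\rm F}^2\le2d^{3/2}\Lambda.$$
The expected number of nonzero entries is at most $n/(2\Lambda)$. So $\xi$ is one of the enumerated seeds with probability $1-o(1)$.

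Take the times $\eta_k$, $k\in S$, and the weights $\Theta_{k,l}=(\kappa/\kappa_k)G_{k,l}$. Eventually $\|\mathcal Y_{ij}\|\le nT$, and rounding the weights to the grid changes $\mathcal Y_{ij}$ by at most $(nT)^{-2p}$. It therefore changes $F$ by $o(1)$ in Frobenius norm, and we may work with the unrounded weights.

Now $\mathcal Y_{ij}=\mathcal A_{ij}+\mathcal Z_{ij}$, where the $\mathcal Z_{ij}$ are centered symmetric matrices, independent over unordered pairs. The windows at different change points are disjoint, and each entry of $\bar Y$ has variance and variance proxy at most $1/(2h_0)$. By (3), the entries of $\mathcal Z_{ij}$ have proxy at most $\omega/n$, and
$$\mathbb E\,\mathcal Z_{ij}R\mathcal Z_{ij}\preceq(\omega/n)\,\mathcal T(R)\qquad\text{for all }R\succeq0.\tag{6}$$

**Step 3. Noise grows more slowly than signal.** For $\psi\in\{\phi,\xi\}$, let
$$\mathcal N_j(\psi)=\sum_{\text{paths }i_0,\dots,i_j}\mathbb E\|\mathcal Z_{i_0i_1}\cdots\mathcal Z_{i_{j-1}i_j}\psi_{i_j}\|^2.$$
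We claim that
$$\mathcal N_j(\psi)\le C_1(\vartheta\mu^2)^j\,\mathbb E\|\psi\|_{\rm F}^2\qquad(j\ge0).\tag{7}$$
This is clear for $j=0$. For $j\ge1$, put $z=U^\top\mathbf 1/\sqrt n$ and distinguish two cases.

*Case 1: $\|z\|^2\ge\gamma$.* Let $e=z/\|z\|$ and $R=I-ee^\top$. By (4), $e^\top\mathcal T(I)e\le c_0/\gamma$. Therefore
$$(d-1)\lambda\ge\langle R,\mathcal T(R)\rangle\ge1-2c_0/\gamma.$$
For small $c_0$ this forces $d\ge2$.

We have $\omega\lambda/\mu^2\le\omega\lambda/(\lambda-2\sqrt{c_0})^2$, and the right side is decreasing in $\lambda$. At the lower bound just obtained for $\lambda$, it tends to $\omega(d-1)<\vartheta$ as $c_0\to0$. Hence $\omega\lambda\le\vartheta\mu^2$ for small $c_0$. Iterating (6) gives
$$\mathcal N_j(\psi)\le\omega^j\operatorname{tr}\mathcal T^j(\mathbb E\psi^\top\psi)\le\sqrt d\,(\omega\lambda)^j\,\mathbb E\|\psi\|_{\rm F}^2,$$
which proves (7).

*Case 2: $\|z\|^2<\gamma$.* Since $\|P(t)_l\|\le n$,
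$$\mathbf 1^\top P(t)_l\mathbf 1=n\,z^\top U^\top P(t)_lUz\le\gamma n^2.$$
A Bernoulli variance is at most its mean. So $V_{ij}=\mathbb E\|\mathcal Z_{ij}\|_{\rm F}^2$ satisfies both $V_{ij}\le\omega/n$ and $\sum_{i,j}V_{ij}\le4\gamma\omega n$. Consequently
$$\|V\|\le\|V\|_{\rm F}\le2\omega\sqrt\gamma=1/(8d^2)\le\mu^2/2.$$
Put $x_i=\mathbb E\|\psi_i\|^2$. Every entry of $Vx$ is at most $(\omega/n)\mathbb E\|\psi\|_{\rm F}^2$. Hence
$$\mathcal N_j(\psi)\le\mathbf 1^\top V^jx\le\omega\|V\|^{j-1}\,\mathbb E\|\psi\|_{\rm F}^2,$$
which again proves (7).

**Step 4. Moments of the path sum.** Let $\bar F=\mu^{-p}F$. In this step the constants in $O(\cdot)$ may depend on $\Lambda$ and $p$.

For $i\in\mathcal I$, summing $\mathcal A_{ii_1}\cdots\mathcal A_{i_{j-1}i_j}\phi_{i_j}$ over all of $\mathcal I^j$ gives $\mu^j\phi_i$. Each term is $O(n^{-j-1/2})$. Requiring the nodes to be distinct and to avoid $O(1)$ given nodes removes $O(n^{j-1})$ terms. The restricted sum is therefore
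$$\mu^j\phi_i+O(n^{-3/2}).\tag{8}$$
In particular, $\|\mathbb E\bar F-\phi\|_{\rm F}=O(1/n)$.

Next, any product of between one and four entries of $\mathcal Y_{ij}$ has expectation $O(1/n)$. Consider $a\le4$ paths whose union has $e$ edges. By independence, a product of one coordinate from each of their terms in $F$ has expectation $O(n^{-e-a/2})$.

A connected union has at most $e+1$ nodes, and at most $e$ if it contains a cycle. There are $O(1)$ possible shapes. So, in absolute value,

- the $a$-tuples with connected union contribute $O(n^{1-a/2})$ in total;
- those among them that contain a cycle contribute $O(n^{-a/2})$.

Terms on disjoint node sets are independent. Thus only connected unions contribute to the variances below, and the subtracted products of expectations obey the same bound. Taking $a=4$, and then $a=2$ together with $\|U_i\|^2\le\Lambda/n$ on $\mathcal I$, we get
$$\operatorname{Var}\|\bar F\|_{\rm F}^2=O(1/n),\qquad\mathbb E\|U^\top(\bar F-\phi)\|_{\rm F}^2=O(1/n).\tag{9}$$

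Finally, $\mathbb E\|\bar F\|_{\rm F}^2$ is a sum over pairs of paths with a common first node. Pairs whose union contains a cycle contribute $O(1/n)$. In every other pair, the paths share their first $j$ edges and never meet again.

If $j<p$, the two branches are independent and can be summed using (8). On a shared edge, replacing $\mathcal Y$ by $\mathcal Z$ changes second moments by $O(n^{-2})$. These operations cause a total error of $O(1/n)$. By (7) and the choice of $p$,
$$\mathbb E\|\bar F\|_{\rm F}^2=\sum_{j<p}\mu^{-2j}\mathcal N_j(\phi)+\mu^{-2p}\mathcal N_p(\xi)+O(1/n)\le\frac{C_1}{1-\vartheta}+C_1+o(1).$$
The leading constant does not depend on $\Lambda$ or $p$.

Combining this with (5) and (9), we find that with probability $1-o(1)$,
$$\|\bar F\|_{\rm F}^2\le C_2,\qquad\operatorname{tr}(\bar F^\top\Omega\bar F)\ge1/(5d^2),$$
also after rounding the weights. Some normalized column $v$ then has $v^\top\Omega v\ge1/(5d^2C_2)$. Take $c_1=\min\{c_0/(2d),\ 1/(5d^2C_2)\}$. ∎

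*Proof of Lemma 5.* Range over $v\in\mathcal V$, times $t_1,\dots,t_N$, and weights $\alpha_{a,l}\in[-1,1]\cap(nT)^{-3}\mathbb Z$. For each choice, include in $\mathcal F_0$ the projector onto the span of $v$ and
$$u=\frac1{\kappa\sqrt N}\sum_{a,l}\alpha_{a,l}\,Y_{h'}^{(4)}(t_a)_l\,v.$$
Then $\log|\mathcal F_0|\le\delta n+o(n)$.

Condition on samples $5,\dots,q$, and take $v$ from Lemma 6. Let $\Gamma$ be the matrix with columns $\Psi_{k,l}v/\sqrt N$, for $k\in S$ and $l\in[L]$. It has rank at most $d$, and $\|\Gamma\|_{\rm F}^2=v^\top\Omega v\in[c_1,1]$. So there are unit vectors $x,y$ with $\Gamma x=\sigma y$ and $c_1/d\le\sigma^2\le1$.

Choose the times $\eta_k$, $k\in S$, and the weights $\alpha_{k,l}=(\kappa/\kappa_k)x_{k,l}$. Rounding the weights changes $u$ by $o(1)$. Before rounding, $\mathbb Eu=\sigma y$. By (F2) and (3), unit linear forms of $u-\sigma y$ have variance proxy at most
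$$\frac1{N\kappa^2h'}\le\frac{2q\omega}n.$$
By this bound and (F3), with probability $1-o(1)$ we have $\|u\|\le C_3$ and $\langle y,u\rangle\ge\sigma/2$. For the projector $\Pi$ onto the span of $u$ and $v$,
$$\operatorname{Av}\|\Pi\Psi_{k,l}\Pi\|_{\rm F}^2\ge\frac{\|\Gamma^\top u\|^2}{\|u\|^2}\ge\frac{\sigma^2\langle y,u\rangle^2}{\|u\|^2}\ge\frac{c_1^2}{4d^2C_3^2}.$$
Take $c_2$ to be the smaller of this constant and $1$. ∎
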